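\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pss}{P_{\mathrm{ss}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Binary phase-shift keying and the threshold for private
communication over classical--quantum wiretap channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private capacity of a classical-input quantum-output (cq) wiretap channel
is given by a regularized formula, so its positivity is a question about
arbitrarily many channel uses. We remove the regularization from this question
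for every finite cq wiretap channel with one pair of inputs whose outputs have
trivially intersecting supports at the receiver and are not orthogonal at the
eavesdropper. We do the same for every finite channel with pure outputs at the
receiver. Such a channel has zero private capacity if and only if the
eavesdropper's channel, or its transpose, is completely less noisy than the
receiver's. This condition involves one channel use and a quantum reference
system of unrestricted dimension. The proof shows that binary phase-shift
keying over a pure-loss channel, however small its nonzero transmissivity, can
imitate a public quantum channel in rare events. For phase-shift keying with
finitely many fading states, known at the outputs and never blocking the
receiver entirely, the criterion reduces to two semidefinite feasibility
problems. In the binary case it is an explicit inequality in one real variable,
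and we also determine the exact capacity assisted by a public quantum channel.
\end{abstract}

\section{Introduction}

For a classical wiretap channel \cite{Wyn75}, one channel use determines
whether private communication is possible. The secrecy capacity vanishes
exactly when the channel to the eavesdropper Eve is less noisy than the channel
to the receiver Bob \cite{CK78}.

A cq wiretap channel $W$ maps the input $x$ of the sender Alice to a quantum
state $\rho_{BE}^x$. Its private capacity is \cite{Dev05,CWY04}
\begin{equation}
P(W)=\sup_{n}\frac1n\max_{p_{VX^n}}\left[I(V;B^n)-I(V;E^n)\right].
\label{eq:cap}
\end{equation}
Wilde \cite{Wil17} proved one-shot and second-order achievability bounds for
this model, and evaluated them for pure-state channels and for binary
phase-shift keying (BPSK) over a pure-loss bosonic channel. These bounds give a
positive rate once an ensemble with a positive information difference is known.
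Whether such an ensemble exists is a harder question, because it may have to
span many channel uses \cite{SRS08,TBR20,HS26}. Several uses can be needed even
when Bob receives one of two pure states and Eve has an erasure channel
\cite{TBR20}.

Two general reasons for zero capacity are known. The first is that Eve's
channel is \emph{completely less noisy} than Bob's \cite{HRS22}: she learns at
least as much as he does even when both are given the same quantum side
information. Equivalently, the capacity $\Pss(W)$ assisted by a public quantum
channel vanishes. This covers antidegradable channels and the variance-based
certificates of Zhu and Wang \cite{ZW26a}; see also \cite{Hir26}. The second
reason is that the same holds for the channel $W^T$ in which Eve's states are
transposed, since transposition does not change \eqref{eq:cap} \cite{BDHM10}.
This second mechanism underlies the superactivation of private capacity found
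in \cite{ZW26b}; see also \cite{GHE26,Sep26}. Together they give
\begin{equation}
P(W)\leq P_*(W)\equiv\min\{\Pss(W),\Pss(W^T)\}. \label{eq:upper}
\end{equation}

Our main contribution is to show that, for a large class of channels, there is
no other reason. Call two inputs a \emph{keying pair} if the supports of Bob's
two states intersect only in zero, while Eve's two states are not orthogonal.
We prove that
\begin{equation}
P(W)>0\quad\Longleftrightarrow\quad P_*(W)>0 \label{eq:main}
\end{equation}
whenever $W$ has a keying pair, with no assumption on its other outputs, and
whenever Bob's states are pure (Theorem~\ref{thm:main}). Throughout, alphabets
and dimensions are finite. Examples show that neither the hypothesis nor the
transposition can be dropped.

The result follows from a property of Wilde's BPSK example. At any
transmissivity in $(0,1/2]$, that channel $S$ has zero private capacity.
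Nevertheless $P(W\otimes S)>0$ for \emph{every} cq wiretap channel $W$ with
$P_*(W)>0$, and for no other (Theorem~\ref{thm:act}). In particular, when Eve's
states are real, one fixed and arbitrarily lossy binary channel activates
everything that any public quantum channel can activate.

The idea is as follows. Alice divides her uses of $S$ into blocks, and almost
always sends words with equally many ones in the two halves of each block.
Occasionally she unbalances the blocks by an integer vector $a$. For long
blocks, the component of the output that lies outside the span of the balanced
words carries the quantum state with amplitudes $a$. Bob and Eve obtain the same
state in this way. Eve may obtain it more often, but only by a constant factor
that does not depend on the dimension of $a$. A long assisted code makes the
ratio of Bob's information to Eve's as large as we wish, which overcomes the
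constant. Weak signals on a singular background have been used before to detect
capacity \cite{Sid21,ZW26b}. The new element is a background that turns two
fixed states into arbitrary real side information.

We then evaluate the criterion for phase-shift keying over fading links, where
Bob's and Eve's states are both mixed. Using channel duality \cite{Ren18}, we
reduce it to two semidefinite programs, provided that no fading state blocks
Bob entirely. For BPSK, let $C_B<1$ and $C_E$ be the random overlaps of the two
received states. We find that $P(W)>0$ if and only if
\begin{equation}
\E\frac{C_E^2}{1-t^2C_E^2}>\E\frac{C_B^2}{1-t^2C_B^2}
\qquad\text{for some }t\in[0,1). \label{eq:threshold}
\end{equation}
For these binary channels we also compute $\Pss$ exactly.

Section~\ref{sec:prelim} collects definitions and tools.
Section~\ref{sec:act} proves the activation theorem. Section~\ref{sec:zero}
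proves \eqref{eq:main} and works out the examples. Section~\ref{sec:concl}
lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. We write $[\phi]=|\phi\rangle\langle\phi|$, and
$H(A)=-\Tr A\log A$ for any $A\geq0$.

\bigskip
\textbf{Private capacity.} By \eqref{eq:cap}, $P(W)$ depends only on the
marginals $\rho_B^x$ and $\rho_E^x$, so we specify channels by these. If
$P(W)>0$, then for every $\varepsilon>0$ some block code sends a uniform bit
$V$ with decoding error at most $\varepsilon$ and with
$I(V;E^n)\leq\varepsilon$ \cite{Dev05,CWY04}. The channel $W^T$ has marginals
$\rho_B^x$ and $(\rho_E^x)^T$. Transposing all of Eve's systems preserves the
spectrum of every mixture, so $P(W^T)=P(W)$. We call $W$ \emph{antidegradable}
if one quantum channel maps $\rho_E^x$ to $\rho_B^x$ for every $x$.

\bigskip
\textbf{Public quantum channels.} A cq wiretap channel is \emph{public} if
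Bob's and Eve's states coincide for every input. The cq counterpart of Smith's
symmetric-side-channel capacity \cite{Smi08} is
\begin{equation}
\Pss(W)\equiv\sup\left[I(V;BR)-I(V;ER)\right], \label{eq:pss}
\end{equation}
where the supremum is over all states
$\sum_xp(x)\rho_{BE}^x\otimes\omega_{VR}^x$ with $V$ classical and $R$ of any
finite dimension. The statement $\Pss(W)=0$ is the definition of Eve's channel
being completely less noisy than Bob's. By data processing, it holds for
antidegradable channels. The following facts are standard, and they imply
\eqref{eq:upper}.

\begin{lemma}\label{lem:basic}
(a) $\Pss(W_1\otimes W_2)=\Pss(W_1)+\Pss(W_2)$.
(b) $\Pss(W)$ is the supremum of $P(W\otimes S)$ over public channels $S$.
(c) Allowing $V$ to be quantum does not change \eqref{eq:pss}.
\end{lemma}

\begin{proof}
(a) Product states give one inequality. For the other, add and subtract
$I(V;E_1B_2R)$ in $I(V;B_1B_2R)-I(V;E_1E_2R)$, and regard first $B_2R$ and then
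$E_1R$ as the side system.

(b) By (a) and \eqref{eq:cap}, $P(W\otimes S)\leq\Pss(W\otimes S)=\Pss(W)$.
Conversely, any state in \eqref{eq:pss} is an ensemble for $W\otimes S$, where
$S$ maps $(v,x)$ to the conditional state of $R$.

(c) Apply a uniformly random Weyl unitary, with label $K$, to the system $V$.
Then $I(K;BVR)$ equals $\log\dim V-H(V|BR)$, with the entropy taken in the
original state, and likewise for $E$. So the classical variable $K$ with side
system $VR$ gives the same difference.
\end{proof}

\textbf{Weak signals.} For $A_0,A_1\geq0$, put
\begin{equation}
\chi(A_0,A_1)\equiv H\big(\tfrac12(A_0+A_1)\big)-\tfrac12H(A_0)-\tfrac12H(A_1).
\end{equation}
This function is homogeneous of degree one. On states it is the Holevo
information of a uniform bit, and it is continuous in trace norm uniformly in
the dimension \cite{AF04}. The next lemma is proved in Appendix~\ref{app:weak}.

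\begin{lemma}\label{lem:weak}
Let $\sigma$ be a state, let $Q$ project onto its kernel, and let
$A_0,A_1\geq0$. For $\tau_v=(1-\epsilon\Tr A_v)\sigma+\epsilon A_v$,
\begin{equation}
\lim_{\epsilon\downarrow0}\epsilon^{-1}\chi(\tau_0,\tau_1)=\chi(QA_0Q,QA_1Q).
\end{equation}
\end{lemma}

\textbf{Frenkel's formula.} For states $\rho$ and $\sigma$, the relative
entropy satisfies \cite{Fre23,HT24}
\begin{equation}
D(\rho\Vert\sigma)=\frac1{\ln2}\int_1^\infty\left[
\frac{\Tr(\rho-r\sigma)_+}{r}+\frac{\Tr(\sigma-r\rho)_+}{r^2}\right]dr,
\label{eq:frenkel}
\end{equation}
where $A_+$ is the positive part of $A$. Direct integration gives the same
formula for probability densities.

\section{Activation by binary pure-state channels}\label{sec:act}

This section proves the following theorem.

\begin{theorem}\label{thm:act}
Let $S$ be a binary-input wiretap channel whose outputs are pure for Bob and
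for Eve, with overlaps of modulus $c_B,c_E\in(0,1)$. For every cq wiretap
channel $W$ with $P_*(W)>0$, we have $P(W\otimes S)>0$. If $c_E\leq c_B$, then
also $P(W\otimes S)\leq P_*(W)$ for every $W$.
\end{theorem}

For BPSK with mean photon number $\bar n>0$ over a pure-loss channel of
transmissivity $\eta\in(0,1)$, the overlaps are $c_B=e^{-2\eta\bar n}$ and
$c_E=e^{-2(1-\eta)\bar n}$.

\subsection{Assisted codes with integer amplitudes}

We first put the side information in a convenient form. The passage from
complex to real states is the usual one (see, e.g., \cite{MMG09}).

\begin{lemma}\label{lem:real}
Suppose that $P_*(W)>0$, and let $\Gamma>0$. There are integers $n,d$, a
uniform bit $V$, a finite random variable $U$ with law $p(u|v)$, words
$x(u)\in\mathcal X^n$, and nonzero vectors $a(u)\in\mathbb Z^d$ with the
following property. If Alice sends $x(U)$ and $R$ is in the pure state
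$a(U)/\Vert a(U)\Vert$, then
\begin{equation}
I(V;B^nR)>\Gamma\,I(V;E^nR). \label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), there are publicly assisted codes for $W$ and for
$W^T$ that send independent uniform bits $V_1$ and $V_2$, each with error and
leakage at most $\varepsilon<1/4$. We may take their public states to be pure,
by letting Alice draw an eigenvector at random. Call these random vectors
$\omega_1$ and $\omega_2$. Run both codes over $W$, and put $V=V_1\oplus V_2$
and $\omega=\omega_1\otimes\omega_2$.

If $R$ holds $\omega$, then Bob decodes $V$ with error at most $2\varepsilon$.
Eve's information about $V$ is at most $\varepsilon$, because this is so even
if she is told $V_2$. If $R$ holds the complex conjugate $\bar\omega$, then her
information is again at most $\varepsilon$, even if she is told $V_1$. Indeed,
her states for the second code are now the transposes of those that this code
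produces over $W^T$.

Now let $R$ hold $\frac12[\omega]\oplus\frac12[\bar\omega]$. Then
$I(V;B^nR)\geq\frac12(1-h_2(2\varepsilon))$ and $I(V;E^nR)\leq\varepsilon$,
where $h_2$ is the binary entropy. This gives \eqref{eq:ratio} for small
$\varepsilon$. The fixed unitary $(f,g)\mapsto(f+ig,f-ig)/\sqrt2$ takes the
equal mixture of the real unit vectors
$(\operatorname{Re}\omega,\operatorname{Im}\omega)$ and
$(-\operatorname{Im}\omega,\operatorname{Re}\omega)$ to this state of $R$. So
real pure states suffice. Directions of integer vectors are dense among real
directions, and the strict inequality \eqref{eq:ratio} survives a small
perturbation.
\end{proof}

\subsection{Balanced words}

Fix $c\in(0,1)$. Put $s=\sqrt{1-c^2}$ and $\kappa=s^2/c^2$, and let
$\phi^0=|0\rangle$ and $\phi^1=c|0\rangle+s|1\rangle$. For a binary word $w$,
let $\phi^w$ be the corresponding tensor product.

A \emph{block} consists of $2L$ signal positions and $2m$ padding positions.
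Half of the positions of each kind have sign $+$, and the others have sign $-$.
We use $d$ blocks. For a word $w$, let $F(w)\in\mathbb Z^d$ list the signed
number of ones in each block. Call $w$ \emph{balanced} if $F(w)=0$, and let
$Q_m$ project onto the orthogonal complement of the span of all balanced
$\phi^w$. If $w$ is a word on the signal positions only, then $w0$ denotes its
extension by zeros.

\begin{lemma}\label{lem:gram}
For fixed $d$, $L$, and signal words $w,w'$,
\begin{equation}
\lim_{m\to\infty}2m\,\langle\phi^{w0}|Q_m|\phi^{w'0}\rangle
=\kappa\,\langle\phi^w|\phi^{w'}\rangle\;F(w)\cdot F(w'). \label{eq:gram}
\end{equation}
\end{lemma}

\begin{proof}
First let $d=1$. Error terms refer to vector norms, with constants depending on
$c$ and $L$. On the padding, let $\Omega=|0\cdots0\rangle$. Let $\xi_\pm$ be
the normalized sum of the $m$ basis vectors with a single one at a position of
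sign $\pm$, and put $\xi=(\xi_+-\xi_-)/\sqrt2$.

The operator $N=s^{-1}|\phi^1\rangle\langle1|$ satisfies $N\phi^b=b\phi^b$ for
$b=0,1$, and $N^\dagger|0\rangle=(c/s)|1\rangle$. Let $\hat F$ be the signed
sum of copies of $N$ over all positions. It annihilates every balanced word, so
$Q_m\hat F^\dagger=\hat F^\dagger$. Moreover,
$\hat F^\dagger(\phi^w\otimes\Omega)=(c/s)\sqrt{2m}\,\phi^w\otimes\xi+O(1)$,
where the error comes from the signal positions. Hence
\begin{equation}
Q_m(\phi^w\otimes\xi)=\phi^w\otimes\xi+O(m^{-1/2}). \label{eq:xi}
\end{equation}

Next fix integers $k_\pm\geq0$. Average $\phi^z$ over the padding words $z$
with $k_\pm$ ones of sign $\pm$, and divide by $c^{k_++k_-}$. The result is
\begin{equation}
\Omega+\frac{s}{c\sqrt m}\left[\frac{k_++k_-}{2}(\xi_++\xi_-)
+\frac{k_+-k_-}{\sqrt2}\,\xi\right]+O(m^{-1}). \label{eq:avg}
\end{equation}
To see the error bound, note that for $2\leq l\leq k_++k_-$ there are $O(m^l)$
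basis vectors with $l$ ones, each with coefficient $O(m^{-l})$.

If $k_+-k_-=-F(w)$, then the tensor product of $\phi^w$ with \eqref{eq:avg} is
a combination of balanced words, and $Q_m$ annihilates it. Apply this to one
such pair $(k_+,k_-)$ and to $(k_++1,k_-+1)$. Subtracting gives
$Q_m(\phi^w\otimes(\xi_++\xi_-))=O(m^{-1/2})$. Substituting back and using
\eqref{eq:xi}, we obtain
\begin{equation}
Q_m(\phi^w\otimes\Omega)=\frac{s\,F(w)}{c\sqrt{2m}}\,\phi^w\otimes\xi+O(m^{-1}),
\end{equation}
which proves \eqref{eq:gram} for one block.

For general $d$, the projection $I-Q_m$ is a tensor product over the blocks.
Therefore
\begin{equation}
\langle\phi^{w0}|(I-Q_m)|\phi^{w'0}\rangle=\langle\phi^w|\phi^{w'}\rangle
\prod_{j=1}^d\left[1-\frac{\kappa F_j(w)F_j(w')}{2m}+o(1/m)\right],
\end{equation}
and expanding the product gives the claim.
\end{proof}

The right side of \eqref{eq:gram} is the Gram matrix of the vectors
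$\sqrt\kappa\,\phi^w\otimes F(w)$. The second factor is the side state that we
want. The first could leak further information about $F(w)$, and the next lemma
shows that randomizing $w$ prevents this.

\begin{lemma}\label{lem:hide}
Let $\gamma_L^a$ be the average of $[\phi^w]$ over the signal words with
$F(w)=a$. For fixed $a\in\mathbb Z^d$, we have
$\Vert\gamma_L^a-\gamma_L^0\Vert_1\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The states are tensor products over blocks, so let $d=1$. Put
$K_\theta=\frac12([\phi^0]+e^{i\theta}[\phi^1])$. Since this is a $2\times2$
matrix,
\begin{equation}
\Vert K_\theta\Vert_1^2=\Tr K_\theta^\dagger K_\theta+2|\det K_\theta|
=1-c^2\sin^2(\theta/2)\leq e^{-c^2\theta^2/\pi^2}
\end{equation}
for $|\theta|\leq\pi$. Let $p_a=4^{-L}\binom{2L}{L+a}$ be the probability that
a uniform signal word has $F(w)=a$. Fourier inversion gives
$p_a\gamma_L^a=\int_{-\pi}^{\pi}e^{-ia\theta}K_\theta^{\otimes L}\otimes
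K_{-\theta}^{\otimes L}\,d\theta/2\pi$. Consequently
\begin{equation}
\Vert p_a\gamma_L^a-p_0\gamma_L^0\Vert_1\leq\int_{-\pi}^{\pi}|a\theta|\,
e^{-Lc^2\theta^2/\pi^2}\frac{d\theta}{2\pi}=O(1/L).
\end{equation}
Taking traces gives $|p_a-p_0|=O(1/L)$ as well. Since $p_0\geq1/(2\sqrt L)$, we
conclude that $\Vert\gamma_L^a-\gamma_L^0\Vert_1=O(L^{-1/2})$.
\end{proof}

\subsection{Proof of the activation theorem}

Up to local isometries, the outputs of $S$ are the states $\phi^0,\phi^1$ with
$c=c_B$ for Bob and $c=c_E$ for Eve. Let $\kappa_B$ and $\kappa_E$ be the two
values of $\kappa$. Apply Lemma~\ref{lem:real} with
$\Gamma=\kappa_E/\kappa_B$, and take $L\geq\max_{u,j}|a_j(u)|$. Alice uses $W$
a total of $n$ times, and she uses $S$ on $d$ blocks.

Her \emph{background} distribution $\nu$ sends a uniform word of
$\mathcal X^n$ through $W$ and an independent uniform balanced word through
$S$. For $v\in\{0,1\}$, her \emph{signal} measure $\nu_v$ gives the label $u$
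weight $p(u|v)/\Vert a(u)\Vert^2$. It then sends $x(u)$ through $W$ and $w0$
through $S$, with $w$ uniform among the signal words satisfying $F(w)=a(u)$. To
send $v$, she draws her input from
$(1-\epsilon|\nu_v|)\nu+\epsilon\nu_v$, where $|\nu_v|$ is the total mass.

Let $C$ stand for $B$ or $E$, and let $\chi_C$ be that party's information
about $V$. Restrict $C^n$ to the support of its background state, which
contains the support of every output. The kernel projection of the whole
background state is then $I\otimes Q_m$. By Lemma~\ref{lem:weak},
$\chi_C/\epsilon$ converges to $\chi(A_0,A_1)$, where
\begin{equation}
A_v=\sum_u\frac{p(u|v)}{\Vert a(u)\Vert^2}\;\rho_{C^n}^{x(u)}\otimes
\E_{w:F(w)=a(u)}\,[Q_m\phi^{w0}].
\end{equation}
This value depends on the finitely many vectors $Q_m\phi^{w0}$ only through
their Gram matrix. The dependence is continuous, since we may replace the
vectors by the columns of the square root of that matrix. So
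Lemma~\ref{lem:gram} and homogeneity give
\begin{equation}
\lim_{m\to\infty}\lim_{\epsilon\downarrow0}\frac{2m}{\epsilon}\,\chi_C
=\kappa_C\,I(V;C^nG_CR). \label{eq:limit}
\end{equation}
Here $V$, $U$, $C^n$, and $R$ are as in Lemma~\ref{lem:real}, and the extra
system $G_C$ is in the state $\gamma_L^{a(U)}$ formed with $c=c_C$.

For Bob, discarding $G_B$ shows that \eqref{eq:limit} is at least
$\kappa_BI(V;B^nR)$. For Eve, Lemma~\ref{lem:hide} and the uniform continuity
of $\chi$ show that \eqref{eq:limit} tends to $\kappa_EI(V;E^nR)$ as
$L\to\infty$. By \eqref{eq:ratio}, this is strictly smaller. Choose $L$ large,
then $m$ large, then $\epsilon$ small, to get $\chi_B>\chi_E$. After adding
fixed inputs so that $W$ and $S$ are used equally often, \eqref{eq:cap} gives
$P(W\otimes S)>0$.

If $c_E\leq c_B$, then Eve's two states are isometric to Bob's tensored with a
pair of overlap $c_E/c_B$. Thus $S$ and $S^T$ are antidegradable, and
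Lemma~\ref{lem:basic}(a) gives $P(W\otimes S)\leq P_*(W\otimes S)=P_*(W)$.
\qed

\section{Channels with zero private capacity}\label{sec:zero}

\subsection{The criterion}

A channel with a keying pair contains a binary pure-state channel, and so it
can activate itself. This gives the main result.

\begin{theorem}\label{thm:main}
Let $W$ be a cq wiretap channel that satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $W$ has a keying pair.
\item[(ii)] The supports of any two different states of Bob intersect only in
zero. This holds in particular if all of his states are pure.
\end{enumerate}
Then $P(W)=0$ if and only if $\Pss(W)=0$ or $\Pss(W^T)=0$.
\end{theorem}

\begin{proof}
One direction is \eqref{eq:upper}. For the other, assume that $P_*(W)>0$.

Suppose that (ii) holds and there is no keying pair. Then Eve's states are
orthogonal whenever Bob's differ, so she can identify his state by a
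measurement and prepare it. This would give $\Pss(W)=0$. Hence in either case
there is a keying pair, which we label $0,1$.

Bob can convert his two states into pure ones, by the Gram-matrix argument of
\cite{CJW04}. Let $\{e_i^b\}_i$ be an orthonormal basis for the support of
$\rho_B^b$, and let $K_{ij}=\langle e_i^0|e_j^1\rangle$. The supports intersect
trivially, so $\Vert K\Vert<1$. Choose $c_B\in(\Vert K\Vert,1)$. Then
\begin{equation}
\begin{pmatrix}I&K/c_B\\K^\dagger/c_B&I\end{pmatrix}\geq0
\end{equation}
is the Gram matrix of some vectors $f_i^b$. With $c=c_B$, the map
$e_i^b\mapsto\phi^b\otimes f_i^b$ preserves inner products. Discarding the
second factor gives a channel that takes $\rho_B^b$ to $[\phi^b]$.

Eve's two states have purifications with overlap
$\Tr\sqrt{\rho_E^0}\sqrt{\rho_E^1}>0$. After tensoring with one more pure pair
if necessary, they are marginals of pure states with overlap $c_E\in(0,1)$.

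Let $S$ be the binary pure-state channel with these two overlaps. By
Theorem~\ref{thm:act}, some ensemble for a power of $W\otimes S$ has a positive
information difference. Replace every use of $S$ by a use of $W$ with inputs
$0,1$. By data processing, Bob's information does not decrease and Eve's does
not increase. Hence $P(W)>0$.
\end{proof}

The theorem also determines all superactivation within this class.

\begin{corollary}
Let each of $W_1,\ldots,W_k$ have zero private capacity and satisfy (i) or
(ii). Their tensor product has positive private capacity if and only if
$\Pss(W_i)>0$ and $\Pss(W_j^T)>0$ for some $i$ and $j$. In that case already
$P(W_i\otimes W_j)>0$. If all of Eve's states are real, the product has zero
private capacity.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:upper} and Lemma~\ref{lem:basic}(a). Suppose
that such $i$ and $j$ exist. Then $i\neq j$ by Theorem~\ref{thm:main}. As in
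its proof, $W_i$ has a keying pair, and fixing an input of $W_j$ gives one for
$W_i\otimes W_j$. Additivity gives $P_*(W_i\otimes W_j)>0$, so the theorem
applies. For real states, $W_i^T=W_i$, and the theorem gives $\Pss(W_i)=0$ for
every $i$.
\end{proof}

\subsection{Example: Classical wiretap channels}

Let Bob and Eve have classical channels $p_B(y|x)$ and $p_E(z|x)$, with unused
outputs deleted. Write $b_x\in\mathbb R^{\mathcal Y}$ for the vector
$p_B(\cdot|x)$. The certificate below is the classical case of the one
introduced by Zhu and Wang \cite{ZW26a}, and its sufficiency is due to them. We
need its necessity too, and we prove both directions.

\begin{proposition}\label{prop:lmi}
A classical wiretap channel has $\Pss=0$ if and only if there are vectors
$J_z\in\mathbb R^{\mathcal Y}$ such that, for every $x$,
\begin{equation}
\sum_zp_E(z|x)J_z=b_x,\qquad\sum_zp_E(z|x)J_zJ_z^T\leq\diag(b_x).
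\label{eq:lmi}
\end{equation}
\end{proposition}

By a Schur complement, \eqref{eq:lmi} is a semidefinite feasibility problem.

\begin{proof}
For any family $(\sigma^x)_x$, write $\sigma_y=\sum_xp_B(y|x)\sigma^x$ and
$\sigma_z=\sum_xp_E(z|x)\sigma^x$. The condition $\Pss=0$ says that
$\sum_zH(\sigma_z)-\sum_yH(\sigma_y)$ is concave on normalized families of
positive operators on any $R$. Equivalently,
\begin{equation}
\sum_yg(\sigma_y,\delta_y)\leq\sum_zg(\sigma_z,\delta_z) \label{eq:hess}
\end{equation}
for all $\sigma^x>0$ and all Hermitian $\delta^x$ of total trace zero, where
$g$ is the Hessian of $\Tr\sigma\ln\sigma$. By scaling, the normalization of
the $\sigma^x$ is irrelevant in \eqref{eq:hess}. In an eigenbasis of $\sigma$,
\begin{align}
g(\sigma,\delta)&=\sum_{i,j}|\delta_{ij}|^2\,
\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j} \label{eq:g1}\\
&=\int_0^\infty\max_M\left[2\operatorname{Re}\Tr M^\dagger\delta
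-\Tr\sigma(MM^\dagger+rM^\dagger M)\right]\frac{dr}{1+r}. \label{eq:g2}
\end{align}
The second line holds because the maximum is
$\sum_{i,j}|\delta_{ij}|^2/(\lambda_i+r\lambda_j)$.

Suppose that \eqref{eq:lmi} holds. Given operators $M_y$, put
$N_z=\sum_yJ_z(y)M_y$. For every $x$, the conditional mean of $N_z$ equals that
of $M_y$. The conditional means of $N_zN_z^\dagger$ and $N_z^\dagger N_z$ are
at most those of $M_yM_y^\dagger$ and $M_y^\dagger M_y$. So \eqref{eq:g2} gives
\eqref{eq:hess}.

Conversely, assume \eqref{eq:hess}. Take real matrices $S^x>0$ on
$\mathbb R^{\mathcal Y}$ and vectors $f^x\in\mathbb R^{\mathcal Y}$. Let
$\sigma^x=S^x\oplus\epsilon$, and let $\delta^x$ have off-diagonal blocks $f^x$
and $(f^x)^T$ and zero diagonal blocks. Divide \eqref{eq:hess} by
$2\ln(1/\epsilon)$ and let $\epsilon\downarrow0$. By \eqref{eq:g1},
$\sum_yf_y^TS_y^{-1}f_y\leq\sum_zf_z^TS_z^{-1}f_z$. Now use
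$f^TS^{-1}f=\max_J[2f^TJ-J^TSJ]$, choosing the $y$th standard basis vector in
the $y$th term on the left. This gives
\begin{equation}
\sum_x\left[2f^x\cdot b_x-\Tr S^x\diag(b_x)\right]\leq
\sup_{(u_x,K_x)_x\in\mathcal C}\sum_x\left[2f^x\cdot u_x-\Tr S^xK_x\right].
\label{eq:sep}
\end{equation}
Here $\mathcal C$ consists of the families with $u_x=\sum_zp_E(z|x)J_z$ and
$K_x\geq\sum_zp_E(z|x)J_zJ_z^T$ for some $(J_z)_z$.

The set $\mathcal C$ is convex. It is closed because bounds on the $K_x$ bound
the $J_z$. If $(b_x,\diag(b_x))_x$ were outside $\mathcal C$, then some
functional of the form in \eqref{eq:sep} would separate it strictly. This
functional must have $S^x\geq0$, since each $K_x$ can be increased freely.
Adding a small multiple of $I$ to each $S^x$ preserves strict separation,
because $K_x\geq0$. This contradicts \eqref{eq:sep}.
\end{proof}

A classical channel equals its transpose. So, by Theorem~\ref{thm:act}, it has
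positive capacity together with BPSK at transmissivity $\eta\in(0,1/2]$ exactly
when \eqref{eq:lmi} is infeasible.

For instance, let $x$ take three values, let Bob receive a uniform $y\neq x$,
and let Eve receive $x$ with probability $\lambda\in[1/2,1)$ and an erasure $e$
otherwise. Bob's channel has Dobrushin coefficient $1/2$, and this coefficient
bounds the contraction of relative entropy \cite{CIR93}. Hence
$I(V;Y)\leq\frac12I(V;X)\leq I(V;Z)$, and $P=0$ by \cite{CK78}. On the other
hand, the diagonal entry $y=x$ in \eqref{eq:lmi} forces $J_e(x)=0$ for all $x$.
Then $J_x=b_x/\lambda$, and testing the inequality on the all-ones vector gives
$1/\lambda\leq1$, which is false. This channel is therefore superactivated by
arbitrarily lossy BPSK. It also shows that Theorem~\ref{thm:main} fails without
its hypothesis.

\subsection{Example: Phase-shift keying with fading}

Let $x\in\mathbb Z_q$ and $\zeta=e^{2\pi i/q}$. A distribution $\mu(j,k)$, with
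$j$ in a finite set and $k\in\mathbb Z_q$, defines the channel
\begin{equation}
x\mapsto\sum_j\mu(j)\,[j]\otimes[\psi_j^x],\qquad
\psi_j^x=\sum_k\sqrt{\mu(k|j)}\,\zeta^{kx}|k\rangle. \label{eq:psk}
\end{equation}
This includes coherent states $|\zeta^x\alpha\rangle$ sent through a pure-loss
link whose transmissivity $\eta_j$ is drawn afresh for each use and is known
only at the output. In that case $k$ is the photon number modulo $q$.

The dual of \eqref{eq:psk}, in the sense of Renes \cite{Ren18}, is the
classical channel that maps $l\in\mathbb Z_q$ to $(j,l-k)$ with probability
$\mu(j,k)$. Let $W$ have marginals of the form \eqref{eq:psk}, with
distributions $\mu_B$ and $\mu_E$, and let $Y_B$ and $Y_E$ be the outputs of
their duals. Define $W^\perp$ as the classical wiretap channel whose
\emph{receiver} gets $Y_E$ and whose \emph{eavesdropper} gets $Y_B$. Passing
from $W$ to $W^T$ replaces $\mu_E(j,k)$ by $\mu_E(j,-k)$.

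\begin{theorem}\label{thm:psk}
For such a channel, $\Pss(W)=\Pss(W^\perp)$. Suppose also that Bob's $q$ states
$[\psi_j^x]$ are distinct for every $j$ that occurs, as they are for coherent
states with $\eta_j|\alpha|^2>0$. Then $P(W)=0$ if and only if \eqref{eq:lmi}
is feasible for $W^\perp$ or for $(W^T)^\perp$.
\end{theorem}

\begin{proof}
Take any pure state $\Psi$ of systems $VRG$, and any unitary
$Z=\sum_x\zeta^x\Pi_x$ on $G$ with spectral projections $\Pi_x$. They define
two ensembles. For $W$, the input $x$ comes with the subnormalized state
$\Tr_G(\Pi_x[\Psi])$ of $VR$. For $W^\perp$, a uniform input $l$ comes with the
state $Z^l\Psi_{VG}Z^{-l}$, where $\Psi_{VG}$ is the marginal of $[\Psi]$.

For either party and any fixed $j$, consider the unit vector
\begin{equation}
\sum_x\Pi_x\Psi\otimes\psi_j^x=\sum_k\sqrt{\mu(k|j)}\,Z^k\Psi\otimes|k\rangle .
\end{equation}
Tracing out $G$ gives the state of the first ensemble conditioned on $j$. Its
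marginal on $VG$ is the state of the second ensemble conditioned on any output
$(j,y)$, up to the unitary $Z^y$ on $G$. Duality of conditional entropy gives
$H(V|BR)=-H(V|Y_BG)$, and likewise for $E$. Therefore
\begin{equation}
I(V;BR)-I(V;ER)=H(V|Y_BG)-H(V|Y_EG)=I(V;Y_EG)-I(V;Y_BG). \label{eq:dual}
\end{equation}

Every ensemble for $W$ arises in this way: purify each $\omega_{VR}^x$ and
store $x$ coherently in $G$. Conversely, take an ensemble
$\{p(b),\omega_{VG_0}^b\}$ for $W^\perp$. Let $G=G_0G_1$, let $Z$ be the cyclic
shift of $G_1=\mathbb C^q$, and let $\Psi$ purify
$\sum_bp(b)\,\omega_{VG_0}^b\otimes[-b]$. In the second ensemble, $G_1$ then
holds $l-b$, which is uniform and independent of $b$. Subtracting it from the
output $l-k$ leaves $b-k$. So the right side of \eqref{eq:dual} equals the
value of the given ensemble.

By Lemma~\ref{lem:basic}(c), the two suprema are equal. The last assertion
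follows from Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:lmi}.
\end{proof}

The transposed alternative is needed even for pure outputs. Take $q=3$ without
fading, $\mu_B=(2/3,1/3,0)$, and $\mu_E(k)=\mu_B(-k)$. Then $W^T$ is public up
to a change of basis, so $P(W)=0$. With input distribution $\mu_E$, the outputs
$Y_E$ and $Y_B$ have probabilities $(5,2,2)/9$ and $(4,4,1)/9$, up to order.
The first has larger entropy and the noise entropies agree, so $\Pss(W)>0$.

\subsection{Example: Binary phase-shift keying with fading}

For $q=2$, the channel \eqref{eq:psk} is determined by the distribution of the
overlap $\langle\psi_j^0|\psi_j^1\rangle$, which we take in $[0,1]$. For
coherent states it equals $e^{-2\eta_j\bar n}$. Let $C_B$ and $C_E$ be Bob's
and Eve's random overlaps. Put $h(t)=h_2((1+t)/2)$ and
\begin{equation}
\Delta(t)=\E\,h(tC_B)-\E\,h(tC_E),\qquad t\in[-1,1],
\end{equation}
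and let $\widehat\Delta$ be the least concave majorant of $\Delta$.

\begin{theorem}\label{thm:bpsk}
For every such binary channel,
\begin{equation}
\Pss(W)=\max_{t\in[-1,1]}\left[\widehat\Delta(t)-\Delta(t)\right].
\label{eq:exact}
\end{equation}
If $C_B<1$ with probability one, then $P(W)>0$ if and only if
\eqref{eq:threshold} holds. If $0\leq\Delta(t)\leq\Delta(1)$ for all $t$, then
$P(W)=\Delta(1)$.
\end{theorem}

\begin{proof}
Use $W^\perp$ without side information, and let $T=\E[(-1)^l\,|\,V]$. Then
$I(V;Y_E)-I(V;Y_B)=\E\Delta(T)-\Delta(\E T)$. Every finitely supported
distribution of $T$ on $[-1,1]$ is possible. By Theorem~\ref{thm:psk}, this
proves the lower bound in \eqref{eq:exact}.

For the upper bound, start from \eqref{eq:dual} and put
\begin{equation}
A=\tfrac12(\Psi_{VG}+Z\Psi_{VG}Z),\qquad K=\tfrac12(\Psi_{VG}-Z\Psi_{VG}Z).
\end{equation}
The information difference is $\E f(C_B)-\E f(C_E)$, where $f(c)$ is the
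conditional entropy $H(V|G)$ of the state $A+cK$.

The function $r\mapsto\Vert K-rA\Vert_1$ is convex. It is even because $ZAZ=A$
and $ZKZ=-K$, and it equals $|r|$ for $|r|\geq1$ because $A\pm K\geq0$. It
therefore equals $\E|T-r|$ for a symmetric random variable $T\in[-1,1]$, whose
law is half of its second derivative. It follows that
$\Tr(\beta A+\beta'K)_+=\E(\beta+\beta'T)_+$ for all real $\beta,\beta'$. By
\eqref{eq:frenkel},
\begin{equation}
D(A+cK\Vert A)=\E\left[(1+cT)\log(1+cT)\right]=1-\E\,h(cT).
\end{equation}
Conjugation by $Z$ also shows that $\Tr K\log A=0$. Hence
$H(A+cK)=H(A)-1+\E\,h(cT)$.

The same argument for the marginals on $G$ gives a symmetric variable $T'$.
Partial trace contracts the trace norm, so $\E|T'-r|\leq\E|T-r|$ for all $r$.
Thus $T'$ precedes $T$ in the convex order. The terms independent of $c$
cancel, and we obtain
\begin{equation}
\E f(C_B)-\E f(C_E)=\E\Delta(T)-\E\Delta(T')
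\leq\E\widehat\Delta(T)-\E\Delta(T')
\leq\E\left[\widehat\Delta(T')-\Delta(T')\right].
\end{equation}
This proves \eqref{eq:exact}.

The states are real, so $W^T=W$. When $C_B<1$, Theorem~\ref{thm:main}(ii)
therefore shows that $P(W)>0$ exactly when $\Delta$ is not concave. Since
$h''(t)=-1/((1-t^2)\ln2)$, this is condition \eqref{eq:threshold}. Finally, if
$0\leq\Delta\leq\Delta(1)$, then \eqref{eq:exact} is at most $\Delta(1)$, and a
uniform input with $V=X$ achieves this rate without assistance.
\end{proof}

Without fading, $\Delta(1)$ is the first-order term of the BPSK bound in
\cite{Wil17}. As a further illustration, consider the channel of \cite{TBR20}
in which Bob has overlap $r$ and Eve has erasure probability $(1-r)^2$. Its
one-use private information vanishes above $r\approx0.5424$, and the two-use
code given there works up to $r\approx0.545$. Here $C_E=1$ with positive
probability, so the left side of \eqref{eq:threshold} diverges as $t\to1$. The
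private capacity is therefore positive for every $r<1$.

\section{Conclusion}\label{sec:concl}

For finite cq wiretap channels with a keying pair, or with pure outputs at the
receiver, the complete less noisy order and transposition account for every
instance of zero private capacity. The reason is that balanced binary words let
the channel supply its own quantum side information.

Several questions remain. Our codes use long blocks and rare signals, so they
establish positivity but give very small rates. Beyond the last case of
Theorem~\ref{thm:bpsk}, we have not determined any positive unassisted
capacity. We also have no general bound on the dimension of $R$ in
\eqref{eq:pss}, so the criterion is a finite test only in cases such as those
of Section~\ref{sec:zero}. Finally, thermal noise at the receiver destroys all
keying pairs, and it would be useful to know how much of the construction
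survives a small amount of it.

\appendix

\section{Proof of the weak-signal lemma}\label{app:weak}

Let $A\geq0$, and put $K=A-(\Tr A)\sigma$. Let $\Pi_\lambda$ be the spectral
projections of $\sigma$, so that $\Pi_0=Q$. By perturbation theory for
Hermitian matrices \cite[Chapter II]{Kat95}, the eigenvalues of
$\sigma+\epsilon K$ have the form $\lambda+\epsilon\beta+O(\epsilon^2)$, where
$\beta$ runs over the eigenvalues of $K$ compressed to the range of
$\Pi_\lambda$.

The function $-t\log t$ is smooth at each $\lambda>0$. Near zero, changing its
argument by $O(\epsilon^2)$ changes its value by
$O(\epsilon^2\log(1/\epsilon))$. Since $QKQ=QAQ$,
\begin{equation}
H(\sigma+\epsilon K)=H(\sigma)-\epsilon\sum_{\lambda>0}\log(e\lambda)
\Tr(\Pi_\lambda K)+H(\epsilon QAQ)+o(\epsilon).
\end{equation}
Apply this to $A_0$, $A_1$, and their average. The first two terms are affine
in $A$, so they cancel in $\chi$. What remains is
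$\chi(\epsilon QA_0Q,\epsilon QA_1Q)+o(\epsilon)$, and homogeneity proves
Lemma~\ref{lem:weak}. \qed

\begin{thebibliography}{BDHM10}

\bibitem[AF04]{AF04} R.~Alicki and M.~Fannes. Continuity of quantum conditional
information. \emph{J. Phys. A} 37:L55, 2004.

\bibitem[BDHM10]{BDHM10} K.~Br\'adler, N.~Dutil, P.~Hayden, and A.~Muhammad.
Conjugate degradability and the quantum capacity of cloning channels.
\emph{J. Math. Phys.} 51:072201, 2010.

\bibitem[CIR+93]{CIR93} J.~E. Cohen, Y.~Iwasa, Gh.~Rautu, M.~B. Ruskai,
E.~Seneta, and Gh.~Zbaganu. Relative entropy under mappings by stochastic
matrices. \emph{Linear Algebra Appl.} 179:211--235, 1993.

\bibitem[CJW04]{CJW04} A.~Chefles, R.~Jozsa, and A.~Winter. On the existence of
physical transformations between sets of quantum states. \emph{Int. J. Quantum
Inf.} 2:11--21, 2004.

\bibitem[CK78]{CK78} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with
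confidential messages. \emph{IEEE Trans. Inf. Theory} 24:339--348, 1978.

\bibitem[CWY04]{CWY04} N.~Cai, A.~Winter, and R.~W. Yeung. Quantum privacy and
quantum wiretap channels. \emph{Probl. Inf. Transm.} 40:318--336, 2004.

\bibitem[Dev05]{Dev05} I.~Devetak. The private classical capacity and quantum
capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51:44--55, 2005.

\bibitem[Fre23]{Fre23} P.~E. Frenkel. Integral formula for quantum relative
entropy implies data processing inequality. \emph{Quantum} 7:1102, 2023.

\bibitem[GHE26]{GHE26} Uthirakalyani G, P.~Halder, and D.~Elkouss. Private
communication from Pauli channels with no privacy. arXiv:2609.20133, 2026.

\bibitem[Hir26]{Hir26} C.~Hirche. Quantum estimation, channel orders, and
private capacity. arXiv:2610.03706, 2026.

\bibitem[HRS22]{HRS22} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a. On
contraction coefficients, partial orders and approximation of capacities for
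quantum channels. \emph{Quantum} 6:862, 2022.

\bibitem[HS26]{HS26} M.~Hayashi and F.~Salek. From symmetry to secrecy:
Covariant classical--quantum wiretap channels. arXiv:2610.03580, 2026.

\bibitem[HT24]{HT24} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and
$f$-divergences from integral representations. \emph{Commun. Math. Phys.}
405:208, 2024.

\bibitem[Kat95]{Kat95} T.~Kato. \emph{Perturbation Theory for Linear
Operators}. Springer, 1995.

\bibitem[MMG09]{MMG09} M.~McKague, M.~Mosca, and N.~Gisin. Simulating quantum
systems using real Hilbert spaces. \emph{Phys. Rev. Lett.} 102:020505, 2009.

\bibitem[Pri26]{Sep26} Private-capacity superactivation with fully separable
discordant inputs. arXiv:2612.15078, 2026.

\bibitem[Ren18]{Ren18} J.~M. Renes. Duality of channels and codes.
\emph{IEEE Trans. Inf. Theory} 64:577--592, 2018.

\bibitem[Sid21]{Sid21} V.~Siddhu. Entropic singularities give rise to quantum
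transmission. \emph{Nat. Commun.} 12:5750, 2021.

\bibitem[Smi08]{Smi08} G.~Smith. Private classical capacity with a symmetric
side channel and its application to quantum cryptography. \emph{Phys. Rev. A}
78:022306, 2008.

\bibitem[SRS08]{SRS08} G.~Smith, J.~M. Renes, and J.~A. Smolin. Structured
codes improve the Bennett--Brassard-84 quantum key rate. \emph{Phys. Rev.
Lett.} 100:170502, 2008.

\bibitem[TBR20]{TBR20} A.~Tikku, M.~Berta, and J.~M. Renes. Non-additivity in
classical-quantum wiretap channels. arXiv:2002.06580, 2020.

\bibitem[Wil17]{Wil17} M.~M. Wilde. Position-based coding and convex splitting
for private communication over quantum channels. arXiv:1703.01733, 2017.

\bibitem[Wyn75]{Wyn75} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst.
Tech. J.} 54:1355--1387, 1975.

\bibitem[ZW26a]{ZW26a} C.~Zhu and X.~Wang. Quantum incapacity from observable
shadows. arXiv:2607.24693, 2026.

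\bibitem[ZW26b]{ZW26b} C.~Zhu and X.~Wang. Private communication via
zero-private-capacity quantum channels. arXiv:2609.10520, 2026.

\end{thebibliography}

\end{document}
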